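\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\mm}{\mathbf{m}}
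\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Minimax Regret of Decentralized Online Exp-Concave Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized online exp-concave optimization, $N$ agents observe local
gradients, take one gossip step per round, and compete on the sum of their
losses. For dimension $d$, horizon $T$ and spectral gap $\rho$, the best known
regret bounds are $\order(Nd\rho^{-1/2}\log^2T)$ and
$\Omega(Nd\rho^{-1/2}\log(T/N))$. We close this gap and find that neither bound
is tight in general. Consider $\alpha$-exp-concave losses with gradients bounded
by $G$ on a domain of diameter $D$. On \emph{every} network of diameter $\Delta$,
and for every $T\ge d\Delta$, the minimax regret is
\[
\Theta\left(\frac{Nd\Delta}{\alpha}
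\log\left(1+\min\Big\{1,\frac{\alpha GD}{\sqrt d}\Big\}\sqrt{\frac{T}{d\Delta}}\right)\right),
\]
with universal constants. The worst case over networks with spectral gap
$\rho\le1/2$ is obtained by replacing $\Delta$ with
$\rho^{-1/2}\log(1+N\sqrt\rho)$. The algorithm attaining these rates uses one
distinguished agent. We also give a fully symmetric algorithm, based on
accelerated gossip with finite-length messages, whose regret is
$\order(\alpha^{-1}Nd\rho^{-1/2}\log N\log T)$. Both algorithms keep the
decisions of all agents exactly equal. Finally, our lower bound shows that the
$\log N$ factors in the known bounds for convex and strongly convex losses are
necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Decentralized online convex optimization (D-OCO) \citep{yan,hosseini} models a
network of learners who share an objective but see different data. In each round
every agent picks a decision, receives feedback on its own loss, and exchanges
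one message with its neighbors. Its performance is measured on the sum of all
agents' losses.

Let $N$ be the number of agents, $T$ the horizon, and $\rho$ the spectral gap of
the communication matrix. \citet{wan24,wan25} proved regret bounds of
$\order(N\rho^{-1/4}\sqrt{T\log N})$ for convex losses and
$\order(N\rho^{-1/2}\log N\log T)$ for strongly convex losses. Their lower
bounds are the same without the $\log N$ factors. For $\alpha$-exp-concave
losses, \citet{qiu} recently gave the first logarithmic guarantee. Their
Decentralized Online Newton Step (D-ONS) and their lower bound on the cycle give,
respectively,
\begin{equation}\label{eq:old}
\order\Big(\Big(\frac1\alpha+GD\Big)\frac{Nd}{\sqrt\rho}\log^2T\Big)
\qquad\text{and}\qquad
\Omega\Big(\frac{Nd}{\alpha\sqrt\rho}\log\frac TN\Big).
\end{equation}
Here $T\ge N$, $G$ bounds the gradients, and $D$ bounds the diameter of the
domain. They leave the logarithmic gap open.

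The second factor $\log T$ comes from disagreement between agents. An agent sees
the gradient of its loss only at its own decision, while that loss is also
charged at everyone else's decisions. D-ONS therefore gossips until the
decisions are within $1/\mathrm{poly}(T)$ of each other, which delays each update
by order $\rho^{-1/2}\log T$ rounds. This raises the question we study:

\begin{quote}\centering
\emph{What is the exact order of the regret that a network imposes on
exp-concave learning?}
\end{quote}

\paragraph{Our contributions.}
We determine it up to universal constants.
\begin{itemize}[leftmargin=*]
\item \textbf{Upper bound} (Theorem~\ref{thm:upper}). We make the agents agree
\emph{exactly} on an approximate gradient, in a number of rounds that does not
depend on $T$. With a symmetric protocol this gives regret
$\order(\alpha^{-1}Nd\rho^{-1/2}\log N\log T)$. Compared with \eqref{eq:old},
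one factor $\log T$ becomes $\log N$, and the term $GD$ disappears. With one
distinguished agent, $\rho^{-1/2}\log N$ improves further to the diameter
$\Delta$ of the network.

\item \textbf{Lower bound} (Theorem~\ref{thm:lower}). We prove a matching lower
bound on every network. It is tight simultaneously in $N,\Delta,d,\alpha,G,D$
and $T$ whenever $T\ge d\Delta$. In particular, it covers the transition from
$\sqrt T$ to $\log T$ regret.

\item \textbf{Dependence on the spectral gap} (Theorem~\ref{thm:gap}). Among
networks with $N$ agents and gap $\rho\le 1/2$, the worst-case regret for large
$T$ is $\Theta(\alpha^{-1}Nd\rho^{-1/2}\log(1+N\sqrt\rho)\log T)$. Thus the
lower bound in \eqref{eq:old} cannot be attained in general. The same networks
show that both upper bounds of \citet{wan24,wan25} are optimal, including their
$\log N$ factors (Corollary~\ref{cor:convex}).
\end{itemize}

\subsection{Related Works}

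\paragraph{Decentralized online convex optimization.}
The closest work is \citet{qiu}, whose setting we adopt. Spreading accelerated
gossip \citep{liu} over a block of rounds is due to \citet{wan24}. So is the
device, in lower bounds, of placing the informative losses far from one agent.
We absorb the resulting delay with two interleaved learners, a standard
reduction \citep{weinberger,joulani} that \citet{qiu} use for linear regression.
Logarithmic gaps in $N$ also remain in recent work on compressed communication
\citep{yang}. In offline and stochastic optimization, \citet{scaman} and
\citet{lu} obtain optimal rates in terms of the diameter, and \citet{yarmoshik}
use the logarithmic diameter of expanders in a lower bound.

\paragraph{Exact consensus.}
Our two communication protocols adapt known ideas. \citet[Section~7]{kowalski}
compute sums in anonymous networks by averaging the bits of the inputs in
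parallel and rounding. We combine this with accelerated gossip and finite
precision. Exact averaging in $\order(\Delta)$ rounds through a root is
classical; see \citet{hendrickx,scaman,lu}. We implement it using only
multiplications by the prescribed gossip matrix.

\paragraph{Online learning with curved losses.}
\citet{hazan} analyze the Online Newton Step (ONS), which uses gradients and has
regret $\order((\alpha^{-1}+GD)d\log T)$. They also analyze an
exponential-weights method, going back to \citet{cover}, which uses whole loss
functions and has regret $\order(\alpha^{-1}d\log T)$. We run exponential
weights on a truncation of the logarithmic tangent bound that underlies their
Lemma~3, so gradients suffice. Exponential weights with Gaussian priors and
surrogate losses is studied by \citet{hoeven}. To enforce the constraint we use
the reduction of \citet{cutkosky}, which \citet{wang} applied to exp-concave
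losses. Our lower bound uses normalized maximum likelihood \citep{shtarkov}, as
does the portfolio lower bound of \citet{ordentlich}. We restrict the parameter
range so that the losses have bounded gradients.

\section{Preliminaries}\label{sec:pre}

There are $N\ge2$ agents, indexed by $[N]=\{1,\dots,N\}$. In round $t\in[T]$,
agent $i$ plays $\bx_i(t)\in\cX\subset\R^d$ and an adversary picks a loss
$f_{t,i}:\cX\to\R$. The agent observes only a (sub)gradient
$\nabla f_{t,i}(\bx_i(t))$. Its regret is
\[
\Reg_{T,i}=\max_{\bu\in\cX}\sum_{t=1}^T\sum_{j=1}^N
\big(f_{t,j}(\bx_i(t))-f_{t,j}(\bu)\big).
\]

\begin{assumption}\label{asm:grad}
$\|\nabla f_{t,i}(\bx)\|\le G$ for all $t$, $i$ and $\bx\in\cX$.
\end{assumption}
\begin{assumption}\label{asm:dom}
$\cX$ is convex and compact, $\mathbf 0\in\cX$, and $\cX$ has diameter at most $D$.
\end{assumption}
\begin{assumption}\label{asm:exp}
$\exp(-\alpha f_{t,i})$ is concave on $\cX$ for all $t$ and $i$.
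\end{assumption}

\begin{definition}\label{def:P}
A \emph{communication matrix} is a symmetric, doubly stochastic, positive
semidefinite $P\in\R^{N\times N}$ whose second largest eigenvalue $\sigma_2$ is
less than $1$. Its \emph{spectral gap} is $\rho=1-\sigma_2$. Its \emph{network}
joins $i\ne j$ when $P_{ij}>0$, and $\Delta$ is the diameter of this network.
\end{definition}

Each round ends with one \emph{gossip step}: every agent $j$ sends a vector
$\bv_j$, and every agent $i$ receives $\sum_jP_{ij}\bv_j$. Our algorithms
communicate in no other way. The agents know $\cX$ and the parameters
$N,T,\rho,\alpha,G,D$.

Accelerated gossip \citep{liu} is the recursion
\begin{equation}\label{eq:acc}
u^{k+1}=(1+\theta)Pu^k-\theta u^{k-1},\qquad u^{-1}=u^0\in\R^N .
\end{equation}
We take $\theta=(1-\sqrt\rho)^2$. Then $u^k=p_k(P)u^0$, where $p_{-1}=p_0=1$ and
$p_{k+1}(\lambda)=(1+\theta)\lambda p_k(\lambda)-\theta p_{k-1}(\lambda)$. Let
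$h_k$ solve the same recursion with $h_{-1}=0$ and $h_0=1$. A perturbation added
to one iterate is multiplied by $h_k(P)$ after $k$ further steps. The following
standard estimate is proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:gossip}
Let $J=\one\one^\top/N$. For all $k\ge0$,
$\|p_k(P)-J\|\le2e^{-k\sqrt\rho/2}$ and $\|h_k(P)\|\le k+1$.
\end{lemma}

\paragraph{Other notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms,
$\|\bx\|_A^2=\bx^\top A\bx$, and $\Pi_\cX$ for Euclidean projection. Logarithms
are natural unless a base is shown. Our rates are expressed through
\begin{equation}\label{eq:psi}
\kappa=\min\Big\{1,\frac{\alpha GD}{\sqrt d}\Big\},\qquad
\Psi(n)=\frac d\alpha\log\Big(1+\kappa\sqrt{n/d}\Big).
\end{equation}
Note that $\Psi(n)\sim\frac d{2\alpha}\log n$ as $n\to\infty$, and
$\Psi(n)\to GD\sqrt n$ as $\alpha\to0$. We often use the inequality
$\log(1+cx)\ge c\log(1+x)$, valid for $c\in[0,1]$ and $x\ge0$.

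\section{Decentralized Online Exp-concave Optimization}\label{sec:main}

Section~\ref{sec:upper} gives the algorithm and its guarantee, and
Section~\ref{sec:analysis} outlines the analysis. The matching lower bound is in
Section~\ref{sec:lower}.

\subsection{Upper Bound}\label{sec:upper}

Ordinary gossip leaves each agent with its own approximation of an average. We
require all agents to end with the same one.

\begin{definition}\label{def:agree}
An \emph{$(L,\varepsilon)$-agreement protocol} takes an input $\bv_i\in\R^d$
with $\|\bv_i\|\le G$ at each agent $i$. After $L$ gossip steps it returns the
same vector $\bg$ to every agent, and $\|\bg-\frac1N\sum_i\bv_i\|\le\varepsilon$.
\end{definition}

We use two such protocols. In neither does $L$ depend on $\varepsilon$.

\paragraph{Digit gossip.}
Let $\zeta=\varepsilon/\sqrt d$, $M=\lceil\log_N(1+2G/\zeta)\rceil$ and
$L=\lceil9\rho^{-1/2}\log N\rceil$. Each agent encodes each coordinate $v$ of
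its input by the $M$ base-$N$ digits of $\lfloor(v+G)/\zeta\rfloor$. The agents
run $L$ steps of \eqref{eq:acc} on all $dM$ digits in parallel, rounding each new
state to the nearest multiple of $1/(4N^2L^2)$. Each agent multiplies its final
states by $N$ and rounds to the nearest integers. It treats these as the sums of
the digits over the network, and decodes the average from them.

\begin{lemma}\label{lem:digit}
For every $\varepsilon>0$, digit gossip is an $(L,\varepsilon)$-agreement
protocol with $L=\lceil9\rho^{-1/2}\log N\rceil$. Its messages have
$\order(dM\log(N/\rho))$ bits.
\end{lemma}

Digit gossip is deterministic and uses no identifiers or leader. Its messages
contain $dM$ numbers instead of $d$, but each number is short. If $1/\rho$ is
polynomial in $N$, then at the accuracy \eqref{eq:param} used below a message has
$\order(d\log(NTd(1+\alpha GD)))$ bits. This is the order needed to write down
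one gradient to inverse-polynomial accuracy.

\paragraph{Layered gossip.}
Suppose that one agent knows it is the root, and that all agents know an integer
$H\ge\Delta$. The agents first learn their distances from the root. They then
pass the sum of the inputs inward, one layer at a time, and pass the average back
outward. Each transfer is rescaled to cancel the weights of $P$. The three phases
are specified in Appendix~\ref{app:protocols}.

\begin{lemma}\label{lem:layer}
Layered gossip is a $(3H,0)$-agreement protocol whose messages contain at most
$d$ real numbers.
\end{lemma}

Given a protocol, we split time into blocks $\cT_z=\{(z-1)L+1,\dots,zL\}$ and set
\begin{equation}\label{eq:param}
\varepsilon=\frac1{4T}\min\Big\{G,\frac1{\alpha D}\Big\},\qquad
n=\max\Big\{d,\frac TL\Big\}.
\end{equation}
Algorithm~\ref{alg:main} keeps one learner for the odd blocks and one for the
even blocks. While one learner plays, the agents agree on the latest gradient of
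the other. All agents apply the same deterministic update to the same vector, so
their decisions coincide. We write $\bx_z$ for the common decision in block $z$.

\begin{algorithm}[ht]
\caption{Lockstep learning for each agent $i\in[N]$}\label{alg:main}
\textbf{Input:} an $(L,\varepsilon)$-agreement protocol; update rule
\eqref{eq:ons} or \eqref{eq:ew}\;
Initialize $\bx_1$ and $\bx_2$ as the rule prescribes\;
\For{$z=1,2,\dots$}{
  \For{$t\in\cT_z$}{
    Play $\bx_z$ and observe $\nabla f_{t,i}(\bx_z)$\;
    \lIf{$z\ge2$}{perform the next step of the protocol on input $\bv_i(z-1)$}
  }
  Set $\bv_i(z)=\frac1L\sum_{t\in\cT_z}\nabla f_{t,i}(\bx_z)$\;
  \lIf{$z\ge2$}{call the protocol's output $\bg_{z-1}$ and compute $\bx_{z+1}$ by the rule}
}
\end{algorithm}

\paragraph{Newton rule.}
This is ONS. Let $\beta=\frac12\min\{\frac1{4GD},\alpha\}$,
$\bx_1=\bx_2=\mathbf0$ and $A_1=A_2=\frac d{\beta D^2}I_d$. The update is
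\begin{equation}\label{eq:ons}
A_{z+2}=A_z+\beta\bg_z\bg_z^\top,\qquad
\bx_{z+2}=\argmin_{\bx\in\cX}\|\bx-\bx_z+A_{z+2}^{-1}\bg_z\|_{A_{z+2}}.
\end{equation}

\paragraph{Exponential-weights rule.}
Define
\[
\phi(r)=\begin{cases}-\log(1-r),&r\le1/2,\\ \log2+2r-1,&r>1/2,\end{cases}
\qquad W(r)=e^{-\phi(r)/2}.
\]
The rule maintains probability measures $\mu_z$ on $\R^d$, starting from a prior
$\mu_1=\mu_2=\pi$. Let $\mm_z$ be the mean of $\mu_z$. The decision is
$\bx_z=\Pi_\cX(\mm_z)$. With $\bw_z=\mm_z-\bx_z$, the update is
\begin{equation}\label{eq:ew}
\mu_{z+2}(d\by)\propto W\big(\alpha\inner{\tilde\bg_z,\by-\mm_z}\big)\,\mu_z(d\by),
\qquad
\tilde\bg_z=\begin{cases}\bg_z,&\inner{\bg_z,\bw_z}\ge0,\\
\bg_z-\frac{\inner{\bg_z,\bw_z}}{\|\bw_z\|^2}\bw_z,&\text{otherwise}.\end{cases}
\end{equation}
The \emph{uniform prior} is normalized Lebesgue measure on $\cX$ within its
affine hull. The \emph{tuned prior} is the uniform prior if $\kappa>2^{-18}$.
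Otherwise it is the Gaussian $\mathcal N(\mathbf0,s^2I_d)$, where
\[
s^2=\frac{D^2}{d\min\{1,\xi\}},\qquad \xi=\kappa\sqrt{n/d}.
\]

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{asm:grad}--\ref{asm:exp} hold. Run
Algorithm~\ref{alg:main} with an $(L,\varepsilon)$-agreement protocol and the
parameters \eqref{eq:param}. In particular, one may take
$L=\lceil9\rho^{-1/2}\log N\rceil$ (digit gossip) or $L=3\Delta$ (layered
gossip). Then every agent $i$ satisfies:
\begin{enumerate}[label=\textup{(\alph*)}]
\item with the Newton rule,
$\displaystyle\Reg_{T,i}\le\frac{NLd}\beta\Big(2+\log\big(1+n/d^2\big)\Big)$;
\item with exponential weights and the uniform prior,
$\displaystyle\Reg_{T,i}\le\frac{NLd}\alpha\Big(3+4\log(1+n/d)\Big)$;
\item with exponential weights and the tuned prior,
$\Reg_{T,i}\le C\,NL\,\Psi(n)$ for a universal constant $C$.
\end{enumerate}
\end{theorem}

With digit gossip, part (a) already replaces $\log^2T$ by $\log N\log T$ in the
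bound for D-ONS. Like D-ONS, it solves one convex quadratic program per block.
Part (b) also removes the term $GD$, and part (c) has the optimal dependence on
$\alpha$, $G$ and $D$. Parts (b) and (c) require the means of log-concave
measures, and we make no claim about their running time.

\subsection{Analysis of Algorithm~\ref{alg:main}}\label{sec:analysis}

We outline the argument here and give it in full in Appendix~\ref{app:upper}.
Set $f_{t,j}=0$ for $t>T$ and let the algorithm continue, so that $\bg_z$ is
defined for every $z\le\lceil T/L\rceil$. Define the block losses
\[
F_z=\frac1{NL}\sum_{t\in\cT_z}\sum_{j=1}^Nf_{t,j}.
\]
Since the agents play the same points, the regret of each against $\bu$ is exactly
\begin{equation}\label{eq:identity}
NL\sum_{z=1}^{\lceil T/L\rceil}\big(F_z(\bx_z)-F_z(\bu)\big).
\end{equation}
There is no consensus term. Moreover, all gradients in a block are taken at one
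point, so their average carries the curvature of $F_z$.

\begin{lemma}\label{lem:surrogate}
For all $\bu\in\cX$ and $0<a\le\alpha$,
\[
F_z(\bx_z)-F_z(\bu)\le-\frac1a\phi\big(a\inner{\bg_z,\bu-\bx_z}\big)+2\varepsilon D .
\]
Also $\|\bg_z\|\le2G$ and $\alpha\inner{\bg_z,\bu-\bx_z}\le5/4$.
\end{lemma}

Taking $a=2\beta$ gives the usual quadratic surrogate, and hence part (a). For
parts (b) and (c) we take $a=\alpha$ and show that the total weight never grows.

\begin{lemma}\label{lem:mass}
With the uniform or the tuned prior,
$\int W(\alpha\inner{\tilde\bg_z,\by-\mm_z})\,\mu_z(d\by)\le1$ for every $z$.
\end{lemma}

For the uniform prior, $W$ lies below its tangent at zero on the whole support.
For the Gaussian prior this fails in a tail, but log-concavity makes the
contribution of that tail smaller than the gain from the curvature of $W$ near
zero. By Lemma~\ref{lem:surrogate}, large regret against $\bu$ would put large
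weight on a neighborhood of $\bu$. Lemma~\ref{lem:mass} rules this out.

\subsection{Lower Bound}\label{sec:lower}

The lower bound applies to randomized algorithms. It holds even if agents observe
their whole local loss functions and send arbitrary messages to their neighbors
once per round.

\begin{theorem}\label{thm:lower}
Fix any communication matrix, any $d\ge1$ and $\alpha,G,D>0$, and any
$T\ge d\Delta$. Let $\cX=[-\frac D{2\sqrt d},\frac D{2\sqrt d}]^d$. There are an
agent $i$ and a distribution over loss sequences satisfying
Assumptions~\ref{asm:grad}--\ref{asm:exp} such that every algorithm has
\[
\E[\Reg_{T,i}]\ge\frac1{40}N\Delta\,\Psi(T/\Delta).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. In any network, some agent is at
distance at least $\Delta/2$ from half of the agents. We give these distant
agents a common logarithmic loss and change it every $\lceil\Delta/2\rceil$
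rounds. The first agent must then predict $d$ binary sequences with probabilities
confined to $(1\pm\kappa/4)/2$. An exact formula for the normalizing sum of this
restricted problem gives the bound for all parameter values at once.

Let $V_T(P)$ be the minimax regret on $P$. That is, take the supremum over
domains, the infimum over gossip algorithms, and the supremum over loss sequences
of $\max_i\E[\Reg_{T,i}]$, subject to
Assumptions~\ref{asm:grad}--\ref{asm:exp}. Theorem~\ref{thm:lower} and
Theorem~\ref{thm:upper}(c) with $L=3\Delta$, for which $n\le T/\Delta$, give the
following.

\begin{corollary}\label{cor:minimax}
For every communication matrix $P$ and every $T\ge d\Delta$, we have
$V_T(P)=\Theta\big(N\Delta\,\Psi(T/\Delta)\big)$, with universal constants.
\end{corollary}

\section{Optimal Dependence on the Spectral Gap}\label{sec:gap}

Earlier bounds are stated in terms of $N$ and $\rho$. To find the best bound of
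that form, we determine how large the diameter can be. Let
\[
\tau=\rho^{-1/2}\log(1+N\sqrt\rho).
\]

\begin{theorem}\label{thm:gap}
Every communication matrix satisfies $\Delta\le16\tau$. Conversely, for every
$N\ge2$ and $\rho\in(0,1/2]$, some $N\times N$ communication matrix has gap
exactly $\rho$ and $\Delta\ge\tau/3600$. For such $N$ and $\rho$, and all
$T\ge16d\tau$,
\[
\sup_{P\text{ with gap }\rho}V_T(P)=\Theta\big(N\tau\,\Psi(T/\tau)\big).
\]
\end{theorem}

Layered gossip attains this rate with $H=\lfloor16\tau\rfloor$, so the agents
need not know $\Delta$. If $N^{-2+c}\le\rho\le1/2$ for a fixed $c>0$, then
$\tau=\Theta(\rho^{-1/2}\log N)$ and digit gossip attains the rate as well. On
the cycle, where $\rho=\Theta(N^{-2})$, our bound for digit gossip is a factor
$\log N$ above the optimal bound attained by layered gossip.

The upper bound on $\Delta$ uses the polynomial method for diameters
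\citep{chung}. The hard networks consist of layers whose sizes grow by a factor
$1+\Theta(\sqrt\rho)$ on average, with consecutive layers completely joined.
They also settle the other two standard loss classes.

\begin{corollary}\label{cor:convex}
On every network, for $T\ge\Delta$ and $d=1$, the minimax regret is
$\Omega(NGD\sqrt{\Delta T})$ for convex losses. It is
$\Omega(N\lambda\Delta\log(1+T/\Delta))$ for $\lambda$-strongly convex losses on
$[-1,1]$ with $G=3\lambda$. Consequently, let $N^{-2+c}\le\rho\le1/2$ for a
fixed $c>0$, and let $T\ge(16\tau)^2$. On some network with gap $\rho$, these
lower bounds are
\[
\Omega\big(NGD\rho^{-1/4}\sqrt{T\log N}\big)
\quad\text{and}\quad
\Omega\big(N\lambda^{-1}G^2\rho^{-1/2}\log N\log T\big).
\]
\end{corollary}

These match the upper bounds of \citet{wan24,wan25}. Both results of this section
are proved in Appendix~\ref{app:gap}.

\appendix

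\section{Auxiliary Lemmas}\label{app:aux}

We use two classical facts about log-concave measures.

\begin{lemma}\label{lem:logconcave}
Let the probability measure $\mu$ have density proportional to
$\exp(-V(\by)-\|\by\|^2/(2s^2))$, with $V$ convex. Let $\by\sim\mu$ and
$r=\inner{\bv,\by-\E\by}$ for a fixed $\bv\in\R^d$. Then
\textup{(i)} $\E r^2\le s^2\|\bv\|^2$, and
\textup{(ii)} $\E r^4\le2^{12}(\E r^2)^2$.
\end{lemma}

Part (i) is the variance inequality of \citet{bl}. For (ii), linear images of
log-concave measures are log-concave, and every log-concave random variable
satisfies $(\E|r|^k)^{1/k}\le2k\,\E|r|$ \citep[Theorem~5.22]{lv}. Take $k=4$.

\begin{lemma}\label{lem:scalar}
The function $\phi$ is convex, increasing and $2$-Lipschitz, and $\phi'$ is
$4$-Lipschitz. Moreover:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\phi(r)\le-\log(1-r)$ for $r<1$, and $\phi(r)\ge r+r^2/4$ for $|r|\le1/2$;
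\item $W(r)\le1-r/2$ for $r\le5/4$;
\item $W(r)\le1-r/2-r^2/10+r^4$ for all $r\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\phi'(r)=1/(1-\min\{r,1/2\})$. This gives the opening claims and the
first half of (i). On $[-1/2,1/2]$, the function $\phi(r)-r-r^2/4$ vanishes at
$0$, and its derivative $\frac{r(1+r)}{2(1-r)}$ has the sign of $r$. This gives
the second half.

For $r\le1/2$ we have $W(r)=\sqrt{1-r}\le1-r/2$. On $[1/2,5/4]$, the function
$W(r)=2^{-1/2}e^{1/2-r}$ is convex. Inequality (ii) holds at both endpoints,
since $W(5/4)<0.34<3/8$, and so it holds between them.

For (iii), if $|r|\le1/2$ then
\[
1-\frac r2-\sqrt{1-r}=\frac{r^2/4}{1-r/2+\sqrt{1-r}}\ge\frac{r^2}{10}.
\]
If $|r|>1/2$ and $r\le5/4$, use (ii) and $r^4\ge r^2/10$. If $r>5/4$, use
$W(r)\le1$ and $r^4\ge r/2+r^2/10$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gossip}]
At the eigenvalue $1$, we have $p_k(1)=1$ and
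$h_k(1)=1+\theta+\dots+\theta^k\le k+1$. Every other eigenvalue $\lambda$ lies
in $[0,1-\rho]$. Put $q=1-\sqrt\rho$. If $q=0$, then $\lambda=\theta=0$ and the
claims are immediate. Otherwise $\frac{2q}{1+q^2}=1-\frac\rho{1+q^2}>1-\rho$, so
$(1+\theta)\lambda=2q\cos\omega$ for some $\omega\in(0,\pi/2]$. Solving the
recursion gives
\[
h_k(\lambda)=q^k\frac{\sin((k+1)\omega)}{\sin\omega},\qquad
p_k(\lambda)=q^k\Big(\cos k\omega+(\cos\omega-q)\frac{\sin k\omega}{\sin\omega}\Big).
\]
We have $|\sin k\omega|\le k\sin\omega$ and
$|\cos\omega-q|\le(1-\cos\omega)+\sqrt\rho\le\sin\omega+\sqrt\rho$. Hence
$|h_k(\lambda)|\le k+1$ and
$|p_k(\lambda)|\le e^{-k\sqrt\rho}(2+k\sqrt\rho)\le2e^{-k\sqrt\rho/2}$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:main}}

\subsection{The Agreement Protocols}\label{app:protocols}

\begin{proof}[Proof of Lemma~\ref{lem:digit}]
Each encoded integer lies in $[0,2G/\zeta]\subseteq[0,N^M-1]$, so $M$ digits
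suffice. Fix a coordinate and a digit position, and let
$b\in\{0,\dots,N-1\}^N$ list the agents' digits. Since
$(p_k(P)-J)\one=\mathbf0$, Lemma~\ref{lem:gossip} gives
\[
\|p_k(P)b-Jb\|\le2e^{-k\sqrt\rho/2}\,\big\|b-\tfrac{N-1}2\one\big\|
\le N^{3/2}e^{-k\sqrt\rho/2}.
\]
At $k=L$ this is at most $N^{-3}$. Each rounding adds a vector of norm at most
$\sqrt N/(8N^2L^2)$. By the bound on $h_k(P)$, the total effect of rounding on
any of the first $L$ iterates is at most
\[
\sum_{k=0}^{L-1}(k+1)\frac{\sqrt N}{8N^2L^2}\le\frac1{8N}.
\]
The final state $u_i^L$ of each agent therefore satisfies
$|Nu_i^L-\sum_jb_j|\le N^{-2}+1/8<1/2$. So every agent recovers $\sum_jb_j$
exactly.

From these digit sums, every agent obtains the same number
$\frac\zeta N\sum_j\lfloor(v_j+G)/\zeta\rfloor-G$ for each coordinate. It is
within $\zeta$ of $\frac1N\sum_jv_j$, so the Euclidean error is at most
$\zeta\sqrt d=\varepsilon$. Finally, all states are multiples of $1/(4N^2L^2)$
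and have magnitude at most $N+N^{3/2}+1$. Each therefore takes
$\order(\log(NL))=\order(\log(N/\rho))$ bits.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
For $0\le k\le H$, let $V_k$ be the possibly empty set of agents at distance $k$
from the root. For $j\in V_k$ with $k\ge1$, let
$c_j=\sum_{i\in V_{k-1}}P_{ji}>0$. In each step below, agents not named as
senders send zero.

\emph{Discovery.} For $k=1,\dots,H$, the agents of $V_{k-1}$ send $1$. An agent
$j$ that does not yet know its layer receives a positive number exactly when
$j\in V_k$, and that number is $c_j$. By induction, every agent learns its layer,
and every agent $j$ other than the root learns $c_j$.

\emph{Collection.} Each agent starts with $\by_i=\bv_i$. For $k=H,\dots,1$, each
$j\in V_k$ sends $\by_j/c_j$, and each $i\in V_{k-1}$ adds what it receives to
$\by_i$. By symmetry of $P$, the total added is
\[
\sum_{j\in V_k}\frac{\by_j}{c_j}\sum_{i\in V_{k-1}}P_{ij}=\sum_{j\in V_k}\by_j .
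\]
So the root ends with $\sum_j\bv_j$. It divides by $N$ to obtain $\bg$.

\emph{Broadcast.} For $k=1,\dots,H$, the agents of $V_{k-1}$ send $\bg$. Each
$j\in V_k$ receives $c_j\bg$ and divides by $c_j$.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:analysis}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Let $f$ be one of the $NL$ losses in block $z$. Since $a\le\alpha$, the function
$e^{-af}$ is concave. Its tangent inequality at $\bx_z$ reads
\[
0<e^{-a(f(\bu)-f(\bx_z))}\le1-a\inner{\nabla f(\bx_z),\bu-\bx_z}.
\]
This also holds for a subgradient, whose inner product with $\bu-\bx_z$ is at
most the directional derivative. Thus $r=a\inner{\nabla f(\bx_z),\bu-\bx_z}$
satisfies $r<1$, and $a(f(\bu)-f(\bx_z))\ge-\log(1-r)\ge\phi(r)$.

Let $\bar\bg_z=\frac1N\sum_j\bv_j(z)$. Averaging over the block and using
convexity of $\phi$ gives
\[
a\inner{\bar\bg_z,\bu-\bx_z}<1,\qquad
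a\big(F_z(\bu)-F_z(\bx_z)\big)\ge\phi\big(a\inner{\bar\bg_z,\bu-\bx_z}\big).
\]
The three claims follow because $\|\bg_z-\bar\bg_z\|\le\varepsilon$, $\phi$ is
$2$-Lipschitz, $\varepsilon\le G$, and $\alpha\varepsilon D\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Let $\by\sim\mu_z$ and $r=\alpha\inner{\tilde\bg_z,\by-\mm_z}$, so that $\E r=0$.

With the uniform prior, $\mu_z$ is supported on $\cX$. Hence $\mm_z=\bx_z$ and
$\tilde\bg_z=\bg_z$. Lemma~\ref{lem:surrogate} gives $r\le5/4$, and
Lemma~\ref{lem:scalar}(ii) gives $\E W(r)\le1$.

With the Gaussian prior, $\kappa=\alpha GD/\sqrt d\le2^{-18}$. Since $\phi$ is
convex and Lipschitz, $\mu_z$ is well defined and has the form required in
Lemma~\ref{lem:logconcave}. We have $\|\tilde\bg_z\|\le\|\bg_z\|\le2G$, and
$\xi\ge\kappa$ because $n\ge d$. Therefore
\[
v:=\E r^2\le4\alpha^2G^2s^2=\frac{4\kappa^2}{\min\{1,\xi\}}\le4\kappa\le2^{-16}.
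\]
By Lemma~\ref{lem:scalar}(iii),
$\E W(r)\le1-v/10+2^{12}v^2\le1-v/10+v/16\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\cI$ be the set of odd indices, or the set of even indices, in
$\{1,\dots,\lceil T/L\rceil\}$. Then $|\cI|\le\lceil T/(2L)\rceil\le n$. Define
\[
R(\bu)=\sum_{z\in\cI}\big(F_z(\bx_z)-F_z(\bu)-2\varepsilon D\big).
\]
Suppose that $R(\bu)\le B$ for all $\bu\in\cX$ and both choices of $\cI$. Then
\eqref{eq:identity}, \eqref{eq:param} and $\lceil T/L\rceil\le T$ give
\begin{equation}\label{eq:combine}
\Reg_{T,i}\le NL\Big(2B+\tfrac12\min\{GD,1/\alpha\}\Big).
\end{equation}
We find such a $B$ in each case.

\medskip\noindent\emph{Part (a).}
Apply Lemma~\ref{lem:surrogate} with $a=2\beta$. The argument of $\phi$ has
magnitude at most $4\beta GD\le1/2$, so Lemma~\ref{lem:scalar}(i) gives
\[
R(\bu)\le\sum_{z\in\cI}\Big(\inner{\bg_z,\bx_z-\bu}
-\frac\beta2\inner{\bg_z,\bx_z-\bu}^2\Big).
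\]
The projection in \eqref{eq:ons} is nonexpansive in $\|\cdot\|_{A_{z+2}}$.
Expanding the square yields
\[
2\inner{\bg_z,\bx_z-\bu}-\beta\inner{\bg_z,\bx_z-\bu}^2
\le\|\bx_z-\bu\|_{A_z}^2-\|\bx_{z+2}-\bu\|_{A_{z+2}}^2+\|\bg_z\|_{A_{z+2}^{-1}}^2 .
\]
Also
$\beta\|\bg_z\|_{A_{z+2}^{-1}}^2=1-\frac{\det A_z}{\det A_{z+2}}
\le\log\frac{\det A_{z+2}}{\det A_z}$.
Sum over $z\in\cI$ and use $\det A\le(\operatorname{tr}A/d)^d$ to get
\[
R(\bu)\le\frac d{2\beta}\Big(1+\log\Big(1+\frac{4\beta^2G^2D^2n}{d^2}\Big)\Big).
\]
Since $2\beta GD\le1$ and $1/\alpha\le1/\beta$, part (a) follows from
\eqref{eq:combine}.

\medskip\noindent\emph{Preparation for (b) and (c).}
As in \citet{cutkosky}, every $\bu\in\cX$ satisfies
\[
\inner{\tilde\bg_z,\bu-\mm_z}\le\inner{\bg_z,\bu-\bx_z}.
\]
This is immediate if $\inner{\bg_z,\bw_z}\ge0$. Otherwise
$\tilde\bg_z=\bg_z+c\bw_z$ with $c>0$, and $\tilde\bg_z\perp\bw_z$. The left side
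then equals $\inner{\bg_z,\bu-\bx_z}+c\inner{\bw_z,\bu-\bx_z}$. The last inner
product is nonpositive because $\bx_z=\Pi_\cX(\mm_z)$.

Define
$\Lambda(\by)=\frac12\sum_{z\in\cI}\phi(\alpha\inner{\tilde\bg_z,\by-\mm_z})$.
Then
\begin{equation}\label{eq:two}
R(\bu)\le-\frac2\alpha\Lambda(\bu)\quad\text{for all }\bu\in\cX,
\qquad\text{and}\qquad\int e^{-\Lambda}\,d\pi\le1 .
\end{equation}
The first inequality follows from Lemma~\ref{lem:surrogate} with $a=\alpha$,
since $\phi$ is increasing. The second holds because the integral is the product
over $z\in\cI$ of the normalizing constants bounded in Lemma~\ref{lem:mass}.

\medskip\noindent\emph{Part (b).}
We use the volume argument of \citet{hazan}. Let $\gamma=d/(n+d)$ and
$U=(1-\gamma)\bu+\gamma\cX\subseteq\cX$, so that $\pi(U)\ge\gamma^d$. For
$\by\in U$, exp-concavity gives
$e^{-\alpha f_{t,j}(\by)}\ge(1-\gamma)e^{-\alpha f_{t,j}(\bu)}$. Hence
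\[
R(\by)\ge R(\bu)-\frac n\alpha\log(1+d/n)\ge R(\bu)-\frac d\alpha .
\]
By \eqref{eq:two},
\[
1\ge\int_Ue^{\alpha R(\by)/2}\,\pi(d\by)\ge\gamma^de^{(\alpha R(\bu)-d)/2}.
\]
So $R(\bu)\le\frac d\alpha(1+2\log(1+n/d))$, and \eqref{eq:combine} gives (b).

\medskip\noindent\emph{Part (c).}
If $\kappa>2^{-18}$, the claim follows from (b), because
\[
\log2\le\log(1+n/d)\le2\log\big(1+\sqrt{n/d}\big)
\le\frac2\kappa\log\big(1+\kappa\sqrt{n/d}\big).
\]
Now let $\kappa\le2^{-18}$. Take $Q=\mathcal N(\bu,\sigma^2I_d)$ with
$\sigma^{-2}=s^{-2}+8n\alpha^2G^2/d$. Since $\phi'$ is $4$-Lipschitz and
$\|\tilde\bg_z\|\le2G$, we have
$\E_Q\Lambda\le\Lambda(\bu)+4n\alpha^2G^2\sigma^2$. By \eqref{eq:two} and
Jensen's inequality,
\begin{align*}
0\le-\log\int e^{-\Lambda}\,d\pi
&\le\E_Q\Lambda+\mathrm{KL}(Q\,\|\,\pi)\\
&\le\Lambda(\bu)+4n\alpha^2G^2\sigma^2+\frac{D^2}{2s^2}
 +\frac d2\Big(\frac{\sigma^2}{s^2}-1+\log\frac{s^2}{\sigma^2}\Big)\\
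&=\Lambda(\bu)+\frac d2\min\{1,\xi\}+\frac d2\log\big(1+8\max\{\xi,\xi^2\}\big).
\end{align*}
The last line uses $4n\alpha^2G^2\sigma^2+\frac{d\sigma^2}{2s^2}=\frac d2$ and
$n\alpha^2G^2s^2/d=\max\{\xi,\xi^2\}$. Since $\min\{1,\xi\}\le2\log(1+\xi)$ and
$1+8\max\{\xi,\xi^2\}\le(1+\xi)^8$, we get $-\Lambda(\bu)\le5d\log(1+\xi)$. Thus
$R(\bu)\le10\Psi(n)$. Finally,
\[
\tfrac12\min\{GD,1/\alpha\}\le\frac{d\kappa}{2\alpha}
\le\frac d\alpha\log(1+\kappa)\le\Psi(n),
\]
so \eqref{eq:combine} gives $\Reg_{T,i}\le21NL\Psi(n)$.
\end{proof}

\subsection{Omitted Details in Section~\ref{sec:lower}}\label{app:lower}

We first treat one learner predicting one binary sequence.

\begin{lemma}\label{lem:nml}
Let $m\ge1$ and $0<a\le1/4$. There is a distribution $Q$ on $\{\pm1\}^m$ with
the following property. Let $e\sim Q$, and let each $\vartheta_s\in[-a,a]$ be a
function of $e_1,\dots,e_{s-1}$ and of a random seed independent of $e$. Then
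\[
\E\Big[\max_{|\vartheta|\le a}\sum_{s=1}^m
\log\frac{1+e_s\vartheta}{1+e_s\vartheta_s}\Big]\ge\log\big(1+a\sqrt{m/3}\big).
\]
\end{lemma}

\begin{proof}
Define
\[
Q_\vartheta(e)=\prod_{s=1}^m\frac{1+e_s\vartheta}2,\qquad
S=\sum_e\max_{|\vartheta|\le a}Q_\vartheta(e),\qquad
Q(e)=\frac1S\max_{|\vartheta|\le a}Q_\vartheta(e).
\]
Given the seed, $\hat Q(e)=\prod_s(1+e_s\vartheta_s)/2$ is a probability
distribution. The conditional expectation of the quantity in the lemma is then
$\log S+\mathrm{KL}(Q\,\|\,\hat Q)\ge\log S$.

It remains to bound $S$. The map $\vartheta\mapsto Q_\vartheta(e)$ is
log-concave, hence unimodal. Its total variation on $[-a,a]$ is therefore
$2\max_{|\vartheta|\le a} Q_\vartheta(e)-Q_a(e)-Q_{-a}(e)$. Its derivative is
$Q_\vartheta(e)Y/(1-\vartheta^2)$, where $Y=\sum_s(e_s-\vartheta)$. Summing over
$e$ gives the identity
\[
S=1+\frac12\int_{-a}^a\frac{\E_{Q_\vartheta}|Y|}{1-\vartheta^2}\,d\vartheta .
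\]
Under $Q_\vartheta$, the terms of $Y$ are independent and centered. Each has
variance $v=1-\vartheta^2$ and fourth moment $v(1+3\vartheta^2)\le3v^2$. So
$\E Y^2=mv$ and $\E Y^4\le3m^2v^2$. H\"older's inequality gives
$\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge\sqrt{mv/3}$. The integrand is thus at
least $\sqrt{m/3}$, and $S\ge1+a\sqrt{m/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=\lceil\Delta/2\rceil$ and take two agents at distance $\Delta$. Every
agent is at distance at least $K$ from one of them. So for one of the two, say
$i$, the set $\cS$ of agents at distance at least $K$ from $i$ has $|\cS|\ge N/2$.

Let $c=D/(2\sqrt d)$, $a=\kappa/4$ and $m=\lfloor T/(Kd)\rfloor\ge1$. Draw $d$
independent sequences $(e_{k,s})_{s\le m}$, $k\in[d]$, from the distribution of
Lemma~\ref{lem:nml}. Split the first $Kdm$ rounds into intervals of length $K$,
indexed by $(k,s)\in[d]\times[m]$ in lexicographic order. Throughout interval
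$(k,s)$, each agent in $\cS$ has the loss
\[
\ell_{k,s}(\bx)=-\frac1\alpha\log\Big(1+e_{k,s}\frac{a\,x_k}c\Big),
\]
where $x_k$ is the $k$th coordinate of $\bx$. All other losses are zero. The
function $e^{-\alpha\ell_{k,s}}$ is affine, and
\[
\|\nabla\ell_{k,s}\|\le\frac a{\alpha c(1-a)}
\le\frac{2\kappa\sqrt d}{3\alpha D}\le G .
\]
So Assumptions~\ref{asm:grad}--\ref{asm:exp} hold.

Information travels at most one edge per round. A loss revealed in $\cS$ in round
$t$ therefore cannot affect a decision of agent $i$ before round $t+K$. Let
$\bar\bx_{k,s}$ be the average decision of agent $i$ during interval $(k,s)$. It
is a function of the signs of earlier intervals and of the algorithm's
randomness. By convexity,
\[
\Reg_{T,i}\ge|\cS|K\max_{\bu\in\cX}\sum_{k=1}^d\sum_{s=1}^m
\big(\ell_{k,s}(\bar\bx_{k,s})-\ell_{k,s}(\bu)\big).
\]
Since $\cX$ is a cube, the maximum splits over coordinates. For each $k$, apply
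Lemma~\ref{lem:nml} with $\vartheta_s=a(\bar\bx_{k,s})_k/c$, counting the other
$d-1$ sequences as part of the seed. Using $m\ge T/(2\Delta d)$, we obtain
\[
\E[\Reg_{T,i}]\ge\frac{N\Delta}4\cdot\frac d\alpha
\log\Big(1+\frac\kappa{4\sqrt6}\sqrt{\frac T{\Delta d}}\Big)
\ge\frac{N\Delta}{40}\Psi(T/\Delta),
\]
where the last step uses $4\sqrt6<10$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:gap}}\label{app:gap}

\begin{lemma}\label{lem:network}
For all integers $N\ge2$ and $\ell\ge2$, some $N\times N$ communication matrix
has gap at least $\frac1{16(\ell+1)^2}$ and diameter at least
$\frac\ell3\log(1+N/\ell)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Define $s_0=0$, $a_k=1+\lfloor s_{k-1}/\ell\rfloor$ and
$s_k=s_{k-1}+a_k$. Then $a_1=a_2=1$, and
\begin{equation}\label{eq:sizes}
a_k\le a_{k+1}\le2a_k,\qquad s_k\le(\ell+1)a_k,\qquad
s_k+\ell\le(1+1/\ell)(s_{k-1}+\ell).
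\end{equation}
Let $m\ge2$ be the largest index with $s_m\le N$. Partition the agents into
layers $V_1,\dots,V_m$ with $|V_k|=a_k$ for $k<m$. The last layer satisfies
$a_m\le|V_m|<a_m+a_{m+1}$. Hence $1\le|V_{k+1}|/|V_k|\le6$ for all $k<m$.

Set $P_{ij}=P_{ji}=1/(4|V_{k+1}|)$ for $i\in V_k$ and $j\in V_{k+1}$. Set all
other off-diagonal entries to zero, and choose the diagonal so that rows sum to
one. The off-diagonal sum of each row lies in $[1/24,1/2]$. So $P$ is doubly
stochastic, and it is positive semidefinite by diagonal dominance.

\emph{Gap.} A vector supported on one layer and summing to zero is an eigenvector
of $I-P$. Its eigenvalue is the off-diagonal row sum of that layer, which is at
least $1/24$. The orthogonal complement of all such vectors consists of the
vectors that are constant on each layer. Let $y\perp\one$ be one of these, with
value $y_k$ on $V_k$, and put $b_k=y_k-y_m$. Then
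\[
\mathcal E:=y^\top(I-P)y=\frac14\sum_{k<m}a_k(b_k-b_{k+1})^2,\qquad
\|y\|^2\le\|y-y_m\one\|^2=\sum_{k<m}a_kb_k^2=:B .
\]
Summation by parts with $b_m=0$, followed by \eqref{eq:sizes} and
Cauchy--Schwarz, gives
\[
B=\sum_{k<m}s_k(b_k^2-b_{k+1}^2)
\le2(\ell+1)\sum_{k<m}a_k|b_k|\,|b_k-b_{k+1}|
\le4(\ell+1)\sqrt{B\mathcal E}.
\]
Thus $\|y\|^2\le16(\ell+1)^2\mathcal E$, which proves the bound on the gap.

\emph{Diameter.} By \eqref{eq:sizes},
$N+\ell<s_{m+1}+\ell\le\ell e^{(m+1)/\ell}$. Therefore
$\Delta\ge m-1\ge\frac{m+1}3\ge\frac\ell3\log(1+N/\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
\emph{Upper bound on the diameter.} Let $A$ and $B$ be the balls of radius
$\lfloor\Delta/4\rfloor$ around two agents at distance $\Delta$. Each contains at
least $\lfloor\Delta/4\rfloor+1\ge\Delta/4$ agents. The distance between them
exceeds $k=\lceil\Delta/2\rceil-1$. Since $p_k$ has degree at most $k$, we have
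$\one_A^\top p_k(P)\one_B=0$. Lemma~\ref{lem:gossip} then gives
$|A||B|/N\le2e^{-k\sqrt\rho/2}\sqrt{|A||B|}$, and so
\[
\frac\Delta{4N}\le2e^{1/2}e^{-\Delta\sqrt\rho/4}.
\]
With $x=\Delta\sqrt\rho/4$, this yields $e^x-1\le xe^x\le4N\sqrt\rho$. Hence
$x\le4\log(1+N\sqrt\rho)$, that is, $\Delta\le16\tau$.

\emph{Networks of large diameter.} If $\rho\le1/144$, apply
Lemma~\ref{lem:network} with $\ell=\lfloor1/(4\sqrt\rho)\rfloor-1\ge2$. The gap
is at least $\rho$. Since $\frac1{8\sqrt\rho}\le\ell\le\frac1{\sqrt\rho}$, the
diameter is at least $\tau/24$.

If $1/144<\rho\le1/2$, take the $100$th power of the matrix for $\ell=2$. Its gap
is at least $1-e^{-100/144}>1/2$. Its diameter is at least
$\frac1{150}\log(1+N/2)\ge\frac1{300}\log(1+N)\ge\tau/3600$.

In both cases, a convex combination with the identity lowers the gap to exactly
$\rho$ and leaves the network unchanged.

\emph{Regret.} The function $K\mapsto K\Psi(T/K)$ is increasing, and
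$K\mapsto\Psi(T/K)$ is decreasing. So scaling $K$ by a constant factor changes
$K\Psi(T/K)$ by at most that factor. Since $T\ge16d\tau\ge d\Delta$ for every
matrix with gap $\rho$, the claim follows from Corollary~\ref{cor:minimax}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
For convex losses, apply Theorem~\ref{thm:lower} with $d=1$ and
$\alpha=\sqrt{\Delta/T}/(GD)$. Then $\Psi(T/\Delta)=GD\sqrt{T/\Delta}\,\log2$.

For strongly convex losses, take $i$, $\cS$ and $K$ from the proof of
Theorem~\ref{thm:lower}. Split $[T]$ into intervals of length $K$, the last
possibly shorter. Draw $\vartheta$ uniformly from $[-1,1]$. Given $\vartheta$,
draw independent signs $e_s$ with mean $\vartheta$. In interval $s$, agent $j$
has the loss
\[
\frac\lambda2x^2-\mathbb I\{j\in\cS\}\frac N{|\cS|}\lambda e_sx .
\]
It is $\lambda$-strongly convex, and its derivative is bounded by $3\lambda$ on
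$[-1,1]$.

A decision $x$ of agent $i$ in interval $s$ depends only on $e_1,\dots,e_{s-1}$
and the algorithm's randomness. Its expected excess global loss over $\vartheta$
is therefore $\frac{N\lambda}2\E(x-\vartheta)^2$. Under the uniform prior, the
Bayes risk for estimating a Bernoulli mean from $s-1$ samples is
$\frac1{6(s+1)}$. Rescaling to $[-1,1]$ gives
$\E(x-\vartheta)^2\ge\frac2{3(s+1)}$. Hence
\[
\E[\Reg_{T,i}]\ge\frac{N\lambda K}3\sum_{s=1}^{\lfloor T/K\rfloor}\frac1{s+1}
=\Omega\big(N\lambda\Delta\log(1+T/\Delta)\big).
\]
For the last claim, take the network of Theorem~\ref{thm:gap}. It has
$\Delta=\Theta(\tau)=\Theta(\rho^{-1/2}\log N)$, and
$T\ge(16\tau)^2\ge\Delta^2$ gives $\log(1+T/\Delta)\ge\frac12\log T$.
\end{proof}

\end{document}
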